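# AN ENTROPY CRITERION FOR CONSISTENCY OF THE MAXIMUM PRODUCT OF SPACINGS METHOD AND A LOWER BOUND FOR UNIMODAL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shao (2001) proved that the maximum product of spacings (MPS) method is consistent when the true distribution $P_0$ is continuous and the model is compact in total variation. We replace compactness by a condition on the metric entropy $H(\delta)$ of the model's distribution functions in $L^1(P_0)$. Every model has $H(\delta)=O(1/\delta)$. If $H(\delta)=o(1/\delta)$, all asymptotic MPS estimators are strongly consistent in Kolmogorov distance, and their consistency in any other metric is equivalent to an identifiability condition. The entropy condition is necessary and sufficient for a uniform strong law for the log spacings of the mixtures $(P+P_0)/2$. In convex models with uniformly integrable likelihood ratios it is also necessary and sufficient for Kolmogorov consistency. We then show that, when the mode is unknown, no unimodal estimator of a unimodal distribution is asymptotically minimax for certain Kolmogorov-Smirnov type losses, including all high powers of the Kolmogorov distance.

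*Key words and phrases:* Asymptotic minimaxity, metric entropy, spacings, strong consistency, uniform law of large numbers, unimodal density.

## 1. Introduction

Cheng and Amin (1983) and Ranneby (1984) introduced the maximum product of spacings (MPS) method as an alternative to maximum likelihood that remains usable when the likelihood is unbounded. Let $X_1,X_2,\ldots$ be i.i.d. from $P_0$. Throughout, $P_0$ has a continuous cdf $F_0$ and belongs to a family $\mathcal P$ of probability measures on $\mathbf R$. Write $F_P$ for the cdf of $P$, and $X_{j:n}$ for the order statistics, with $X_{0:n}=-\infty$ and $X_{n+1:n}=\infty$. The method maximizes

$$S_n(P)=\frac1{n+1}\sum_{j=1}^{n+1}\log\frac{F_P(X_{j:n})-F_P(X_{j-1:n})}{F_0(X_{j:n})-F_0(X_{j-1:n})}\tag{1.1}$$

over $\mathcal P$; the denominators do not affect the maximizer. As in Shao (2001), $\hat P_n\in\mathcal P$ is an *asymptotic MPS estimator* if $\liminf_nS_n(\hat P_n)\ge0$ a.s. Since $S_n(P_0)=0$, this includes the *approximate maximizers*, for which $\sup_PS_n(P)-S_n(\hat P_n)\to0$ a.s. We call the method *consistent for a metric $d$* if $d(\hat P_n,P_0)\to0$ a.s. for every asymptotic MPS estimator.

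Sufficient conditions for consistency were given by Ranneby (1984), Ekström (1996) and Shao and Hahn (1999a, b). The last two papers cover unimodal densities and monotone hazard rates. Later work treats other divergences, multivariate data and higher order spacings; see Ekström (2001), Kuljus and Ranneby (2015) and Ekström, Mirakhmedov and Jammalamadaka (2020). The closest result to ours is Theorem 2.1 of Shao (2001). It dispenses with all domination conditions and assumes only that $\mathcal P$ is compact for the total variation distance $d_{TV}$.

Section 2 shows that much less is needed. The family of all cdf's has entropy of order $1/\delta$ in $L^1(P_0)$. Any model with entropy of smaller order has Kolmogorov consistent MPS estimators, with no assumption of compactness, densities or continuity in a parameter. We also prove two converses. The entropy condition characterizes a uniform strong law for spacings in arbitrary models, and it characterizes Kolmogorov consistency in convex models with uniformly integrable likelihood ratios. These results are counterparts for spacings of the criterion of Vapnik and Chervonenkis (1981) for sample means. We know of no earlier criterion of this kind for the MPS method.

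Several devices in the proofs are borrowed. Mixing with the true distribution is familiar from likelihood theory (Pfanzagl (1988)). Short spacings are treated separately, as in Shao (2001). The use of Sudakov's inequality to prove necessity of an entropy condition follows Giné and Zinn (1984). The main additional step is to recover a measure from the change in (1.1) caused by inserting one observation.

Section 3 concerns unimodal distributions. Shao (2001, Theorem 3.1) showed that the MPS estimator of a concave cdf is asymptotically minimax for all Kolmogorov-Smirnov type losses. He left open whether this extends to unimodal cdf's with unknown mode. He also recorded, as a problem of Kiefer and Wolfowitz (1976), the question whether any unimodal estimator is asymptotically minimax there. We exhibit losses of this type for which both answers are negative.

## 2. Consistency Theorems under an Entropy Condition

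Let

$$d_K(P,P')=\sup_x|F_P(x)-F_{P'}(x)|,\qquad d_1(P,P')=\int|F_P-F_{P'}|\,dP_0 .$$

Let $H(\delta)$ be the logarithm of the least number of closed $d_1$-balls of radius $\delta$, centered in $\mathcal P$, that cover $\mathcal P$. Since cdf's are monotone, $H(\delta)=O(1/\delta)$ for every model (van der Vaart and Wellner (1996, Theorem 2.7.5)). We use two conditions, the second relative to a metric $d$ on $\mathcal P$.

**(E)** $\delta H(\delta)\to0$ as $\delta\to0$.

**(I)** If $P_k\in\mathcal P$ and $P_k\to P_0$ weakly, then $d(P_k,P_0)\to0$.

Condition (I) always holds for $d_K$, because $F_0$ is continuous.

**Theorem 2.1.** *If (E) holds, the MPS method is consistent for $d_K$, and it is consistent for a metric $d$ if and only if (I) holds. Condition (I) is necessary for consistency whether or not (E) holds.*

The proof rests on a uniform strong law, for which (E) is the exact condition. Put $P^t=(1-t)P_0+tP$.

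**Theorem 2.2.** *For an arbitrary family $\mathcal P$, condition (E) holds if and only if*

$$\sup_{P\in\mathcal P}\big|S_n(P^{1/2})-ES_n(P^{1/2})\big|\to0\quad\text{a.s.}\tag{2.1}$$

For a large class of models, (E) is necessary for consistency itself.

**Theorem 2.3.** *Suppose that $\mathcal P$ is convex, that $P\ll P_0$ for all $P\in\mathcal P$, and that the ratios $dP/dP_0$ are uniformly integrable under $P_0$. Let $d$ be a metric on $\mathcal P$ for which convergence implies weak convergence.*

(1) *The MPS method is consistent for $d$ if and only if (E) and (I) hold.*

(2) *If (E) fails, every approximate maximizer satisfies $\limsup_nd_{TV}(\hat P_n,P_0)>0$ a.s.*

The following criterion is often easy to verify. Here $|\nu|$ denotes the variation measure of $\nu$.

**Corollary 2.1.** *Suppose that every sequence in $\mathcal P$ has a subsequence $\{P_k\}$ with this property: for some finite measure $\mu$ and some open set $O$ with $P_0(O)=1$, we have $|P_k-\mu|(K)\to0$ for all compact $K\subset O$. Then (E) holds and the MPS method is consistent for $d_{TV}$.*

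All four results are proved in the Appendix.

**Remark 2.1.** Corollary 2.1, with $O=\mathbf R$, covers every family that is totally bounded for $d_{TV}$. It therefore contains Theorems 2.1 and 2.1\* of Shao (2001).

It also covers, for fixed $m$, all densities that are monotone on each of at most $m$ intervals partitioning $\mathbf R$. To see this, pass to a subsequence along which the break points converge in $[-\infty,\infty]$, and let $O$ be the complement of their limits. On each compact interval in $O$ the densities are eventually monotone and uniformly bounded, so Helly's theorem and dominated convergence apply. The unimodal case is due to Shao and Hahn (1999a).

**Remark 2.2.** If the cdf's form a VC-subgraph class, then $H(\delta)=O(\log(1/\delta))$. This includes the location-scale family $F((x-a)/b)$ of any cdf $F$ (van der Vaart and Wellner (1996, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18)). Discretizing the weights gives the same order for mixtures with a bounded number of components.

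By Theorem 2.1 and the convergence of types theorem, MPS estimators of location and scale are thus strongly consistent for *every* continuous $F$. When $F$ is singular, translation is not continuous in total variation, so Shao's theorem does not apply even on a compact parameter interval.

**Remark 2.3.** The order $o(1/\delta)$ cannot be relaxed to $O(1/\delta)$, even for weakly compact models with densities between $1/2$ and $2$. Let $P_0$ be uniform on $[0,1]$. Take all densities $f$ on $[0,1]$ such that, for some $s\in[0,1/2]$,

$$1\le f\le1+2s\ \text{ on }[0,1/2],\qquad f=1-s\ \text{ on }(1/2,1].$$

This model is convex and weakly compact, and $d_K(P,P_0)=d_{TV}(P,P_0)=s/2$. Thus (I) holds for $d_{TV}$.

Take $s=1/2$ and cut $[0,1/2]$ into $k$ equal intervals. Let $f$ equal $1$ and $2$, in either order, on the two halves of each interval. Choices differing on $j$ intervals are at $d_1$-distance $j/(16k^2)$. By the Varshamov-Gilbert bound there are at least $e^{k/8}$ choices with pairwise $j\ge k/4$, so (E) fails. By Theorem 2.3(2), even the exact MPS estimator almost surely fails to converge to $P_0$ in $d_K$.

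**Remark 2.4.** Theorem 2.2 of Shao (2001) allows a closed parameter set $\Theta\subset\mathbf R^d$ when the densities satisfy $f_\theta\to0$ a.e. as $|\theta|\to\infty$. That hypothesis is not sufficient. Let $\Theta=\{0,1,2,\ldots\}$, let $P_0$ be uniform on $[0,1]$, and for $k\ge1$ let $P_k$ be uniform on $\bigcup_{i=0}^{k-1}[i/k,(i+2^{-k})/k]$. Then $f_k\to0$ a.e. by the Borel-Cantelli lemma. But $P_k\to P_0$ weakly, so (I) fails and some asymptotic MPS estimator is inconsistent.

Corollary 2.1 restores the conclusion if one assumes instead that $P_\theta(K)\to0$ as $|\theta|\to\infty$ for every compact $K$, keeping identifiability and continuity in total variation.

**Remark 2.5.** Outside the setting of Theorem 2.3, (E) need not be necessary for consistency. For example, adjoin to the uniform law $P_0$ on $[0,1]$ all distributions on $[0,1/2]$. Then (E) fails, but almost surely all the added distributions eventually have $S_n=-\infty$.

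## 3. Asymptotic Minimaxity for a cdf with a Unimodal Density

Let $\mathcal U$ be the set of cdf's with a unimodal density. A Kolmogorov-Smirnov type risk has the form

$$E_FW\big(\sqrt n\,\|\hat F_n-F\|_\infty\big),\tag{3.1}$$

where $W\ge0$ is nondecreasing and $0<\int_0^\infty W(x)xe^{-2x^2}dx<\infty$. An estimator is asymptotically minimax over $\mathcal U$ if the ratio of its maximal risk to the minimax risk tends to one.

Lo (1986) showed that the empirical cdf $\mathbf F_n$, which is not unimodal, is asymptotically minimax over $\mathcal U$. He also constructed unimodal estimators that are asymptotically minimax relative to subfamilies. By the Dvoretzky-Kiefer-Wolfowitz inequality with the constant of Massart (1990),

$$\Pr\nolimits_F\big(\sqrt n\,\|\mathbf F_n-F\|_\infty\ge r\big)\le2e^{-2r^2}.\tag{3.2}$$

No unimodal estimator attains the exponent in (3.2) uniformly, even if the density is known to be monotone and only its direction is unknown. Let $\mathcal M\subset\mathcal U$ consist of the cdf's of monotone densities on $[0,1]$, and let $\Phi$ be the standard normal cdf.

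**Theorem 3.1.** *Let $\hat F_n$ be any estimators with values in $\mathcal U$.*

(1) *For every $r>0$,*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal M}\Pr\nolimits_F\big(\sqrt n\,\|\hat F_n-F\|_\infty\ge r\big)\ge\Phi\big(-\sqrt{3.99}\,r-1\big).\tag{3.3}$$

*If $\hat F_n$ maximizes the product of spacings over $\mathcal U$, the right side can be replaced by $\Phi(-\sqrt{27/8}\,r)$.*

(2) *There are absolute constants $r_0,p_0$ such that $\hat F_n$ is not asymptotically minimax over $\mathcal U$ for $W(x)=1\{x\ge r\}$ with $r\ge r_0$, nor for $W(x)=x^p$ with $p\ge p_0$. For $W(x)=e^{ax^2}$ with $1.995<a<2$, its maximal risk tends to infinity, while that of $\mathbf F_n$ is bounded.*

This theorem is also proved in the Appendix.

**Remark 3.1.** All the losses in part (2) are allowed in (3.1). Hence Theorem 3.1 of Shao (2001) does not extend to an unknown mode, by the MPS method or by any other method with unimodal values. We do not decide whether a unimodal estimator can be asymptotically minimax for a particular mild loss such as $W(x)=x$, and we do not claim that $3.99$ is the best constant.

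## Appendix A. Proofs of Theorems 2.1–2.3, Corollary 2.1 and Theorem 3.1

We first pass to the uniform scale. Let $\lambda$ be Lebesgue measure on $[0,1]$ and let $U_i=F_0(X_i)$. For $P\in\mathcal P$, let $Q$ be its image under $F_0$, with cdf $G$. Write $\mathcal Q$ for the set of these images.

For $P_0$-almost every $x$ we have $\{y:F_0(y)\le F_0(x)\}=(-\infty,x]$. For such $x$, $F_P(x)=G(F_0(x))$ for all $P$ simultaneously. Thus $S_n$ is unchanged by the transformation, and $d_1(P,P')=\int_0^1|G-G'|\,d\lambda$. Total variation does not increase. Also $d_K(P,P_0)\le d_K(Q,\lambda)$, since $G(F_0(x)-)\le F_P(x)\le G(F_0(x))$ for all $x$.

Put $N=n+1$. Let $I_1,\ldots,I_N$ be the right-closed intervals into which $U_1,\ldots,U_n$ cut $[0,1]$, and let $D_j$ be their lengths. For a finite measure $\mu$, write $R_j(\mu)=\mu(I_j)/D_j$ and $\mu^t=(1-t)\lambda+t\mu$. Finally, let $V_n=N^{-1}\sum_j(ND_j)^{-1/5}$.

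**Lemma A.1.**

(i) *$EV_n\le2$, and almost surely $V_n\le2$ for all large $n$. Also $E\max_j\log(1/D_j)\le1+2\log N$.*

(ii) *For $x_j\ge0$, $\ N^{-1}\sum_j(x_j/D_j)^{1/6}\le(\sum_jx_j)^{1/6}V_n$.*

(iii) *$E\sum_{j=2}^nR_j(\mu)\le n\,\mu[0,1]$ for every finite measure $\mu$.*

**Proof.** Each $ND_j$ has density at most $1$. Hence $EV_n\le5/4$ and $\Pr(\min_jD_j\le x)\le N^2x$, which gives both expectation bounds in (i). Next, $V_n$ has the law of $\bar\xi^{1/5}N^{-1}\sum_j\xi_j^{-1/5}$, where the $\xi_j$ are i.i.d. standard exponential with average $\bar\xi$. Both $\xi_j$ and $\xi_j^{-1/5}$ have finite fourth moments, and $E\xi_j^{-1/5}\le5/4$. So $\Pr(V_n>2)=O(n^{-2})$, and the Borel-Cantelli lemma applies.

Hölder's inequality gives (ii) with $V_n^{5/6}$ in place of $V_n$, and $V_n\ge1$ by Jensen's inequality.

For (iii), the expected number of inner spacings with endpoints in $da$ and $db$ is $n(n-1)(1-b+a)^{n-2}da\,db$. Among intervals of length $s$, those containing a given point have left endpoints in a set of measure at most $s$. The expectation is therefore at most $\mu[0,1]\int_0^1n(n-1)(1-s)^{n-2}ds=n\,\mu[0,1]$. ∎

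For $0<t\le1/2$, put $\phi_t(r)=\log(1-t+tr)$, so that $S_n(Q^t)=N^{-1}\sum_j\phi_t(R_j(Q))$. For $M\ge2$, define

$$S_{n,t}^M(Q)=N^{-1}\sum_j\phi_t(R_j(Q)\wedge M).$$

Since $0\le\phi_t(r)-\phi_t(r\wedge M)\le\log^+(r/M)\le6(r/M)^{1/6}$, Lemma A.1(ii) gives

$$0\le S_n(Q^t)-S_{n,t}^M(Q)\le6M^{-1/6}V_n\quad\text{for all }Q.\tag{A.1}$$

The terms of the truncated sum are bounded by $\log M$ in absolute value; spacings of length zero are assigned the term $0$. Deleting an observation replaces two terms by one, and inserting an observation does the reverse. So moving one observation changes $S_{n,t}^M(Q)$ by at most $6N^{-1}\log M$. The same is true of $Z=\max_Q[S_{n,t}^M(Q)-c_Q]$, for any finite set of $Q$'s and any constants $c_Q$. The bounded differences inequality (McDiarmid (1989)) yields

$$\Pr(|Z-EZ|>x)\le2\exp\{-nx^2/(18\log^2M)\}.\tag{A.2}$$

**Proof of Theorem 2.2, sufficiency.** Take $t=1/2$, fix $M\ge2$ and $L\ge4$, and put $w=1/(LN)$. By (E), $\mathcal Q$ has a $d_1$-net $\mathcal N_n$ of radius $w/L$ with $\log|\mathcal N_n|=o(n)$. Given $Q\in\mathcal Q$, choose $Q'\in\mathcal N_n$ within this distance. Regard their cdf's $G,G'$ as functions on $\mathbf R$, and put $A_u=[u-w,u+w]$.

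By monotonicity, $G(u)$ lies between the averages of $G$ over $[u-w,u]$ and $[u,u+w]$. Hence

$$|G(u)-G'(u)|\le Q'(A_u)+\frac1w\int_{A_u}|G-G'|.\tag{A.3}$$

Call $I_j$ *long* if $2\le j\le n$ and $ND_j\ge L^{-1/2}$. At most $2+NL^{-1/10}V_n$ spacings are not long. A long spacing has length at least $2w$. So the windows $A_u$ at the left endpoints of long spacings have disjoint interiors, and likewise at the right endpoints. Applying (A.3) at both endpoints gives

$$\frac1N\sum_{I_j\text{ long}}\big(1\wedge|R_j(Q)-R_j(Q')|\big)\le2L^{1/2}\Big(Y_n(Q')+\frac1L\Big),$$

where $Y_n(Q')=N^{-1}\sum_{i=1}^n\big(1\wedge NQ'(A_{U_i})\big)$.

As $\phi_t$ is 1-Lipschitz, $|\phi_t(r\wedge M)-\phi_t(r'\wedge M)|\le M(1\wedge|r-r'|)$. Therefore

$$|S_{n,t}^M(Q)-S_{n,t}^M(Q')|\le M\Big[\frac2N+L^{-1/10}V_n+2L^{1/2}\Big(Y_n(Q')+\frac1L\Big)\Big].\tag{A.4}$$

Fubini's theorem gives $EY_n(Q')\le2Nw=2/L$. By Hoeffding's inequality, $\Pr(Y_n(Q')>3/L)\le e^{-2n/L^2}$. This bound and (A.2) remain summable after multiplication by $|\mathcal N_n|=e^{o(n)}$. Thus, almost surely, $\max_{\mathcal N_n}Y_n\le3/L$ eventually and $\max_{\mathcal N_n}|S_{n,t}^M-ES_{n,t}^M|\to0$.

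Using (A.1) and (A.4) both pointwise and in expectation, we obtain

$$\limsup_n\sup_Q|S_n(Q^t)-ES_n(Q^t)|\le24M^{-1/6}+2M(2L^{-1/10}+8L^{-1/2})\quad\text{a.s.}$$

Let $L\to\infty$ and then $M\to\infty$ through the integers. ∎

**Proof of Theorem 2.1.** Let $g$ be positive and continuous on $[0,1]$, and put $g_j=\inf_{I_j}g$. For any measure $\mu$,

$$\log R_j(\mu)\le g_jR_j(\mu)-1-\log g_j\le R_j(g\mu)-1-\log g_j.$$

Apply this with $\mu=Q^{1/2}$ for $2\le j\le n$, and use Lemma A.1(iii). The two outer terms are at most $\max_j\log(1/D_j)$, whose mean is $O(\log n)$. Moreover $N^{-1}E\sum_{j=2}^n\log g_j\to\int\log g\,d\lambda$, because $\max_jD_j\to0$ and $\log g$ is uniformly continuous. Hence, uniformly in $Q$,

$$e_n(Q):=ES_n(Q^{1/2})\le\int g\,dQ^{1/2}-1-\int\log g\,d\lambda+o(1).\tag{A.5}$$

Assume (E), and let $\hat Q_n$ be the image of an asymptotic MPS estimator. Concavity gives $S_n(Q^{1/2})\ge S_n(Q)/2$. So (2.1) implies $\liminf_ne_n(\hat Q_n)\ge0$ a.s.

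Fix a sample sequence for which this holds, and let $Q$ be a weak cluster point of $\hat Q_n$ on the compact space $[0,1]$. Take $g=1+sf$ in (A.5), with $f$ continuous and $|s|$ small. This gives

$$0\le s\int f\,d(Q^{1/2}-\lambda)+O(s^2).$$

Both signs of $s$ are allowed, so $Q=\lambda$. Therefore $\hat Q_n\to\lambda$ weakly, and $d_K(\hat P_n,P_0)\le d_K(\hat Q_n,\lambda)\to0$. Under (I), it follows that $d(\hat P_n,P_0)\to0$.

Conversely, suppose (I) fails. There are $\epsilon>0$ and $P_k\in\mathcal P$, $k\ge1$, with $P_k\to P_0$ weakly and $d(P_k,P_0)\ge\epsilon$. For each fixed $n$, almost surely $S_n(P_k)\to0$ as $k\to\infty$. Let $\hat P_n$ be the first $P_k$ with $S_n(P_k)\ge-1/n$. This is an asymptotic MPS estimator that stays at distance at least $\epsilon$ from $P_0$. ∎

The converses require three more lemmas. The first turns a failure of (E) into local differences between many members of the model.

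For an integer $k$ and $1\le l\le k$, let $B_l=((l-1)/k,l/k]$. Let $Q_{[l]}$ be the image of $kQ|_{B_l}$ under $u\mapsto ku-l+1$. For finite measures $\mu,\nu$ on $[0,1]$, put

$$\beta(\mu,\nu)=2\iint_{0<a<b<1}|\mu(a,b]-\nu(a,b]|\,da\,db .$$

Let $\mathcal C_J$ be the set of pairs $(\mu,\nu)$ with both masses at most $J$ and $\beta(\mu,\nu)\ge1/J$. By dominated convergence $\beta$ is weakly continuous, so $\mathcal C_J$ is weakly compact.

**Lemma A.2.** *Suppose (E) fails. There are an integer $J$, an infinite set $\mathbb K$ of integers, and finite sets $\mathcal Q_k\subset\mathcal Q$ with $|\mathcal Q_k|\ge e^k$ for $k\in\mathbb K$, with the following property. For distinct $Q,Q'\in\mathcal Q_k$, at least $k/J^2$ indices $l$ satisfy $(Q_{[l]},Q'_{[l]})\in\mathcal C_J$.*

**Proof.** There is $h>0$ such that, for arbitrarily small $\delta$, $\mathcal Q$ contains a finite set of at least $e^{h/\delta}$ measures at mutual $d_1$-distances greater than $\delta$. Choose $J\ge2$ with $hJ/6\ge1+2\log(2J+4)$. Put $k=\lceil5/(J\delta)\rceil$ and $m=Jk$. For small $\delta$ we have $5/\delta\le m\le6/\delta$, so the separated set has at least $e^{hJk/6}$ members.

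Call $B_l$ *heavy* for $Q$ if $Q(B_l)>J/k$, and *light* otherwise. There are at most $k/J$ heavy blocks. Cut each of them into $J$ equal pieces. Together with the light blocks, these pieces form a partition with at most $2k$ cells.

Record the set of heavy blocks, and the average of $G$ over each cell rounded down to a multiple of $1/m$. These averages are nondecreasing from left to right. The number of possible records is thus at most

$$2^k\binom{m+2k}{2k}\le2^k\Big(\frac{e(J+2)}2\Big)^{2k}\le(2J+4)^{2k}.$$

So at least $e^k$ members of the separated set share a record. They form $\mathcal Q_k$.

Let $Q\ne Q'$ belong to $\mathcal Q_k$. On each cell $C$, the averages of $G$ and $G'$ differ by at most $1/m$. Hence

$$\int_C|G-G'|\le\frac{\lambda(C)}m+\frac2{\lambda(C)}\iint_{a<b,\ a,b\in C}|Q(a,b]-Q'(a,b]|\,da\,db.$$

On a piece of a heavy block, the last term is at most $(Q+Q')(C)/m$. On a light block $B_l$ it equals $k^{-2}\beta_l$, where $\beta_l=\beta(Q_{[l]},Q'_{[l]})\le J$. Summing over the cells,

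$$\frac5m\le\delta<\frac3m+k^{-2}\sum_{l\text{ light}}\beta_l .$$

Thus $\sum_{\text{light}}\beta_l\ge2k/J$. The terms below $1/J$ contribute at most $k/J$, so at least $k/J^2$ terms are at least $1/J$. ∎

The next lemma shows that inserting an observation detects these local differences. Put $\psi_t=\phi_t/t$ for $0<t\le1/2$, and $\psi_0(r)=r-1$. On $\mathbb T=\{(a,u,b):0<a<u<b<1\}$, define

$$\Delta_t\mu(a,u,b)=\psi_t\Big(\frac{\mu(a,u]}{u-a}\Big)+\psi_t\Big(\frac{\mu(u,b]}{b-u}\Big)-\psi_t\Big(\frac{\mu(a,b]}{b-a}\Big).$$

For $v$ continuous with compact support in $\mathbb T$, let $\Lambda_t(v,\mu)=\int_{\mathbb T}v\,\Delta_t\mu\ da\,du\,db$.

**Lemma A.3.** *For each $J$ there are $\eta>0$ and finitely many such functions $v_1,\ldots,v_q$, with $|v_s|\le e^{-1}$, for which*

$$\max_s|\tanh\Lambda_t(v_s,\mu)-\tanh\Lambda_t(v_s,\nu)|\ge\eta$$

*whenever $(\mu,\nu)\in\mathcal C_J$ and $0\le t\le1/2$.*

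**Proof.** By dominated convergence, $\Lambda_t(v,\mu)$ is jointly continuous in $t$ and $\mu$. Since $\mathcal C_J\times[0,1/2]$ is compact, it suffices to find, for each $(\mu,\nu,t)$ in this set, one $v$ with $\Lambda_t(v,\mu)\ne\Lambda_t(v,\nu)$. This $v$ can then be rescaled to satisfy the bound.

Suppose there is none. Then $\Delta_t\mu=\Delta_t\nu$ almost everywhere on $\mathbb T$, and hence everywhere by right continuity. Put

$$\Gamma(a,b)=\frac{\mu(a,b]-\nu(a,b]}{\mu^t(a,b]\;\nu^t(a,b]}.$$

For $t>0$, exponentiating the equality $t\Delta_t\mu=t\Delta_t\nu$ and using additivity gives

$$\frac1{\mu^t(a,u]}+\frac1{\mu^t(u,b]}=\frac1{\nu^t(a,u]}+\frac1{\nu^t(u,b]}.$$

For $t=0$, direct calculation gives

$$\Delta_0\mu-\Delta_0\nu=\frac{(u-a)(b-u)}{b-a}\,[\Gamma(a,u)+\Gamma(u,b)].$$

In both cases $\Gamma(a,u)=-\Gamma(u,b)$ throughout $\mathbb T$.

Take $0<x_1<\cdots<x_5<1$. The chain $x_1,x_2,x_3,x_4,x_5$ gives $\Gamma(x_1,x_2)=-\Gamma(x_4,x_5)$. The chain $x_1,x_2,x_4,x_5$ gives $\Gamma(x_1,x_2)=\Gamma(x_4,x_5)$. Thus $\Gamma\equiv0$ and $\beta(\mu,\nu)=0$, a contradiction. ∎

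We need two standard inequalities. Let $\mathcal A$ be a finite subset of a Euclidean space, let $\sigma_i$ be independent fair signs, and let $\zeta_i$ be independent standard normal variables. Put $\rho(\mathcal A)=E\max_{x\in\mathcal A}\sum_i\sigma_ix_i$.

- *Contraction.* Applying 1-Lipschitz functions to the coordinates does not increase $\rho(\mathcal A)$ (Ledoux and Talagrand (1991, Theorem 4.12 and its proof)).
- *Sudakov's inequality.* If the points of $\mathcal A$ are at mutual distances at least $\epsilon$, then $E\max_{x\in\mathcal A}\sum_i\zeta_ix_i\ge c_0\epsilon\sqrt{\log|\mathcal A|}$, with $c_0>0$ absolute (Ledoux and Talagrand (1991, Theorem 3.18)).

**Lemma A.4.** *Suppose (E) fails, and take $\mathbb K$ and $\mathcal Q_k$ from Lemma A.2. There is $c>0$ such that, for every $t\in(0,1/2]$,*

$$\liminf_{k\to\infty,\ k\in\mathbb K}\ \max_{Q\in\mathcal Q_k}\big[S_k(Q^t)-ES_k(Q^t)\big]\ge ct\quad\text{a.s.}$$

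**Proof.** For a finite set $\omega\subset(0,1)$, let $T(Q,\omega)=\sum_I\psi_t(Q(I)/\lambda(I))$, summed over the spacings of $\omega$. Thus $T(Q,\{U_1,\ldots,U_k\})=(k+1)S_k(Q^t)/t$.

We first replace the sample by a Poisson process $\Pi$ of intensity $k$ on $[0,1]$, and write $T(Q)=T(Q,\Pi)$. Each term satisfies

$$|\psi_t(Q(I)/\lambda(I))|\le t^{-1}\log(2/\lambda(I)),\tag{A.6}$$

so the sums below are integrable by Lemma A.1(i).

Fix one of the functions $v=v_s$ of Lemma A.3. Under the unit Poisson law on $(0,1]$, ordered configurations of two or three points have Lebesgue density $e^{-1}$. For $\sigma=\pm1$, define a law $\pi_\sigma$ by changing these two densities to

$$e^{-1}+\sigma v(a,u,b)\ \text{ for }\{a,u,b\},\qquad e^{-1}-\sigma\int_a^bv(a,u,b)\,du\ \text{ for }\{a,b\},$$

and leaving all other configurations alone. These are probability laws, and their average is the Poisson law. They give the same probability to the empty configuration. They also give the same joint distribution to the leftmost and rightmost points.

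Generate $\Pi$ by drawing fair signs $\sigma_1,\ldots,\sigma_k$ and then placing independent rescaled configurations with laws $\pi_{\sigma_l}$ in the blocks $B_l$. Split $T(Q)$ into the terms for spacings that join two points of the same block, and the remaining terms.

The remaining terms depend only on which blocks are empty and on the extreme points of the other blocks. Their conditional mean therefore does not depend on the signs. The terms within $B_l$ have conditional mean equal to their unconditional mean plus $\sigma_l\Lambda_t(v_s,Q_{[l]})$. Consequently

$$E[T(Q)\mid\sigma_1,\ldots,\sigma_k]-ET(Q)=\sum_{l=1}^k\sigma_l\Lambda_t(v_s,Q_{[l]}).$$

Jensen's inequality and contraction now give

$$E\max_{Q\in\mathcal Q_k}[T(Q)-ET(Q)]\ge E\max_{Q\in\mathcal Q_k}\sum_l\sigma_l\tanh\Lambda_t(v_s,Q_{[l]}).$$

Let $\mathcal A\subset[-1,1]^{qk}$ be the set of vectors $(\tanh\Lambda_t(v_s,Q_{[l]}))_{s,l}$ with $Q\in\mathcal Q_k$. Summing the last inequality over $s$ yields

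$$q\,E\max_{Q\in\mathcal Q_k}[T(Q)-ET(Q)]\ge\rho(\mathcal A).\tag{A.7}$$

By Lemmas A.2 and A.3, $\mathcal A$ has at least $e^k$ points at mutual distances at least $\eta\sqrt k/J$. Apply Sudakov's inequality and split each $\zeta_i$ according to whether $|\zeta_i|\le B$. Using contraction conditionally on the $|\zeta_i|$ for the bounded parts, we get

$$\frac{c_0\eta k}J\le E\max_{x\in\mathcal A}\sum_i\zeta_ix_i\le B\rho(\mathcal A)+qk\,E\big[|\zeta_1|;\,|\zeta_1|>B\big].$$

Choose $B$, independently of $k$ and $t$, so that the last term is at most half the left side. Then (A.7) gives

$$E\max_{Q\in\mathcal Q_k}[T(Q)-ET(Q)]\ge ck,\qquad c=\frac{c_0\eta}{2JBq}.\tag{A.8}$$

To return to a fixed sample size, realize $\Pi$ as $\{U_1,\ldots,U_\kappa\}$, where $\kappa$ is an independent Poisson variable with mean $k$. By (A.6), each insertion or deletion needed to pass from $\kappa$ points to $k$ points changes $T$ by at most $3t^{-1}\log(2/D)$. Here $D$ is the shortest spacing of $U_1,\ldots,U_{\kappa\vee k}$. Lemma A.1(i) and the Cauchy-Schwarz inequality give

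$$E\max_{Q\in\mathcal Q_k}\Big|T(Q)-\frac{k+1}tS_k(Q^t)\Big|\le\frac3tE\big[|\kappa-k|\,(2+2\log(\kappa+k+1))\big]=o(k).$$

Let $Z_k$ be the maximum in the statement of the lemma. By (A.8), $\liminf_{k\in\mathbb K}EZ_k\ge ct$.

Let $Z_k^M$ be the same maximum formed with $S_{k,t}^M$. By (A.1), $|Z_k-Z_k^M|\le6M^{-1/6}(V_k+2)$. By (A.2), $Z_k^M-EZ_k^M\to0$ a.s. Letting $M\to\infty$ shows that $Z_k-EZ_k\to0$ a.s. ∎

**Proof of Theorem 2.2, necessity.** If (E) fails, Lemma A.4 with $t=1/2$ shows that the convergence in (2.1) fails almost surely. ∎

**Proof of Theorem 2.3.** In view of Theorem 2.1, only the case in which (E) fails remains. Take $c$ from Lemma A.4. By uniform integrability there is $M\ge2$ such that every $Q\in\mathcal Q$ dominates a measure $\mu\le M\lambda$ of mass at least $1-c/4$. Indeed, one can take the image of $(dP/dP_0\wedge M)P_0$.

Lemma A.1(iii), applied to $M\lambda-\mu$, gives

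$$E\sum_{j=2}^nR_j(\mu)\ge n\mu[0,1]-M.$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $\phi_t(r)\ge t(r-1)-t^2M^2$ for $0\le r\le M$. As $\phi_t$ is increasing, it follows that

$$\inf_{Q\in\mathcal Q}ES_n(Q^t)\ge-ct/4-t^2M^2-o(1).$$

Fix $t=\min\{1/2,\,c/(4M^2)\}$ and put $b=ct/2$. For $k\in\mathbb K$, choose one preimage $P\in\mathcal P$ of each member of $\mathcal Q_k$. Let $\tilde P_k$ maximize $S_k$ over the corresponding finite set of mixtures $P^t$, which lie in $\mathcal P$ by convexity. Lemma A.4 shows that

$$\liminf_{k\in\mathbb K}S_k(\tilde P_k)\ge b>0\quad\text{a.s.}\tag{A.9}$$

Fix $P_*\ne P_0$ in $\mathcal P$ and put $\bar P_k=e^{-b}\tilde P_k+(1-e^{-b})P_*$. Then $S_k(\bar P_k)\ge S_k(\tilde P_k)-b$. Set both sequences equal to $P_0$ for $k\notin\mathbb K$. Both are asymptotic MPS estimators, and they cannot both converge weakly to $P_0$. This proves (1).

For (2), the inequality $\log r\le6|r-1|^{1/6}$ and Lemma A.1(ii) give, for all $P$,

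$$S_n(P)\le6\,[2d_{TV}(P,P_0)]^{1/6}\,V_n.$$

An approximate maximizer also satisfies (A.9). Hence $\limsup_nd_{TV}(\hat P_n,P_0)\ge(b/12)^6/2$ a.s. ∎

**Proof of Corollary 2.1.** If the subsequence in the hypothesis also converges vaguely, its vague limit agrees with $\mu$ on $O$. In that case we may take $\mu$ to be the vague limit.

Suppose $P_k\to P_0$ weakly. Every subsequence then has a further subsequence along which $|P_k-P_0|(K)\to0$ for compact sets $K$ of $P_0$-probability arbitrarily close to one. Since $d_{TV}(P_k,P_0)\le|P_k-P_0|(K)+P_0(K^c)$, condition (I) holds for $d_{TV}$.

Suppose now that (E) fails. The subprobability measures on $\mathbf R$ form a compact metrizable space in the vague topology, and $|\mathcal Q_k|\to\infty$ in Lemma A.2. Along a subsequence of $\mathbb K$, we can therefore choose preimages $P_k,P_k'$ of distinct members of $\mathcal Q_k$ that have a common vague limit.

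Apply the hypothesis to both sequences and intersect the two open sets. Along a further subsequence, $|P_k-P_k'|(K)\to0$ for some finite union $K$ of compact intervals with $P_0(K)\ge1-1/(2J^2)$.

All but $k/(2J^2)+O(1)$ of the disjoint sets $F_0^{-1}(B_l)$ lie in $K$. By Lemma A.2, at least $k/J^2$ of these $k$ sets satisfy

$$|P_k-P_k'|\big(F_0^{-1}(B_l)\big)\ge\beta_l/k\ge1/(Jk).$$

Thus $\liminf|P_k-P_k'|(K)\ge1/(2J^3)$, a contradiction. So (E) holds, and Theorem 2.1 applies. ∎

**Proof of Theorem 3.1.** For a continuous piecewise linear function $\tau$ on $[0,1]$ vanishing at both ends, put $F_\tau(x)=x+r\tau(x)/\sqrt n$. For large $n$ this is a cdf on $[0,1]$ with positive density. Write $\Pr_\tau$ for the law of a sample from it.

We begin with a standard likelihood ratio bound. Let $L_n=d\Pr_\tau/d\Pr_{\tau_0}$ for two distinct such functions. By Taylor expansion and the central limit theorem, under $\Pr_{\tau_0}$ the variable $L_n$ converges in law to $L=\exp(v\zeta-v^2/2)$. Here $\zeta$ is standard normal and $v=r\|\tau'-\tau_0'\|_2$.

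Let $z$ be the $\alpha$-quantile of $L$. For any event $A$ we have $L_n1_A\ge z1_A-(z-L_n)_+$. Therefore, uniformly over events with $\Pr_{\tau_0}(A)\ge\alpha$,

$$\Pr\nolimits_\tau(A)\ge z\alpha-E(z-L)_++o(1)=\Phi\big(\Phi^{-1}(\alpha)-v\big)+o(1).\tag{A.10}$$

We also use the following property of unimodal densities.

(∗) On three consecutive intervals, the averages of a unimodal density cannot be, in order, above $1$, below $1$ and above $1$.

Indeed, the density would exceed $1$ at a point of each outer interval, and hence throughout the middle one.

Take $(x_1,x_2,x_3,x_4)=(0.47,\,0.49,\,0.51,\,0.53)$. For $1\le i\le4$, let $\tau_i$ be linear on $[0,x_i]$ and on $[x_i,1]$, with $\tau_i(x_i)=(-1)^i$. Each $F_{\tau_i}$ has a two-step density, so it belongs to $\mathcal M$. Let $\tau_0$ have knots at the four points, with $\tau_0(x_i)=(-1)^i/150$. Then

$$\|\tau_i'-\tau_0'\|_2^2=\frac{1-2/150}{x_i(1-x_i)}+\frac1{150^2}\Big(\frac2{0.47}+\frac{12}{0.02}\Big)<3.961+0.027<3.99.$$

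Let $A_i=\{\sqrt n\,\|\hat F_n-F_{\tau_i}\|_\infty\ge r\}$. If none of these four events occurs, then $(-1)^i(\hat F_n(x_i)-x_i)>0$ for every $i$. This contradicts (∗). So $\Pr_{\tau_0}(A_i)\ge1/4$ for some $i$, possibly depending on $n$. Since $\Phi^{-1}(1/4)>-1$, (A.10) gives (3.3).

Now let $\hat F_n$ maximize the product of spacings over $\mathcal U$, with $n\ge2$. All its spacings have positive mass, so its density is bounded away from zero on $[X_{1:n},X_{n:n}]$. We can rescale this part of the density and attach low flat tails, with any positive masses $a,b$ such that $a+b<1$, without leaving $\mathcal U$. The product of spacings is then proportional to $ab(1-a-b)^{n-1}$. Hence $\hat F_n$ gives each outer spacing mass $1/N$. For data in $[0,1]$, it follows that $\hat F_n(0)\le1/N$ and $\hat F_n(1)\ge1-1/N$.

Fix $h>1$. Replace the functions above by two one-knot functions with $\tau_1(1/3)=h$ and $\tau_2(2/3)=-h$, and by $\tau_0=(\tau_1+\tau_2)/2$. Then $\|\tau_i'-\tau_0'\|_2^2=27h^2/8$ for $i=1,2$. If neither $A_1$ nor $A_2$ occurs, then

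$$\hat F_n(1/3)>\frac13+\frac{(h-1)r}{\sqrt n},\qquad\hat F_n(2/3)<\frac23-\frac{(h-1)r}{\sqrt n}.$$

For large $n$ this contradicts (∗) on the three thirds of $[0,1]$. Apply (A.10) with $\alpha=1/2$ and let $h\downarrow1$. This completes the proof of (1).

For (2), the right side of (3.3) is $\exp\{-1.995r^2-O(r)\}$ as $r\to\infty$. For all large $r$ it exceeds the bound (3.2), which settles the indicator losses.

For general $W$, the lower limit of the maximal risk of $\hat F_n$ is at least

$$\sup_{r>0}W(r)\,\Phi\big(-\sqrt{3.99}\,r-1\big).$$

For $W(x)=e^{ax^2}$ with $1.995<a<2$, this is infinite, while (3.2) bounds the risk of $\mathbf F_n$. For $W(x)=x^p$, the choice $r^2=p/3.99$ gives a lower bound whose $p$th root is asymptotic to $\sqrt{p/(3.99e)}$. By (3.2), the risk of $\mathbf F_n$ is at most $2p\int_0^\infty x^{p-1}e^{-2x^2}dx$. By Stirling's formula the $p$th root of this is asymptotic to $\sqrt{p/(4e)}$. The lower bound is therefore strictly larger for all large $p$. ∎
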